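# A Short Proof of the Convergence Bounds for Preconditioned Conjugate Gradients in Dual Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares problems with a quadratic penalty can be solved in the space of the observations by the Restricted Preconditioned Conjugate Gradient (RPCG) method. Gratton, Gürol and Toint bounded its error in terms of the eigenvalues of a dual matrix, and showed that this bound is at least as good as the usual primal one. Their result assumes exact arithmetic, a zero starting vector, and a dual preconditioner compatible with a symmetric positive definite primal one. We give a short proof under the same assumptions, covering both full-rank and rank-deficient observation matrices. It rests on one remark: an eigenvector of the primal preconditioned matrix is either annihilated by the observation matrix, and is then absent from the error, or is mapped by it to a dual eigenvector.

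**Keywords:** Data assimilation, conjugate gradients, dual formulation, preconditioning, convergence bounds

## 1 Introduction

This paper concerns the speed of conjugate gradients (CG) on linear least-squares problems with $n$ unknowns, $m$ observations and a quadratic penalty. Variational data assimilation produces one such problem at every Gauss-Newton step, often with $m\ll n$ (see Daužickaitė et al. 2025 for a survey). It then pays to iterate on vectors of length $m$ (the *dual approach*) rather than $n$ (the *primal approach*).

The RPCG method of Gratton and Tshimanga (2009) does so while reproducing, in exact arithmetic, the iterates of primal preconditioned CG (PCG). This requires a compatibility relation between the two preconditioners. Under that relation, for a symmetric positive definite primal preconditioner and a zero starting vector, Gratton, Gürol and Toint (2013, Lemmas 2.3 and 2.4) proved that dual eigenvalues may replace the primal ones in the classical error bound. They also showed that the replacement never weakens the bound and can improve it arbitrarily. These two lemmas form the main convergence result of their paper.

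Their proof, the only one we know of, transfers the CG polynomial minimization problem to the dual space and symmetrizes it there. The symmetrization uses an inverse which exists only for linearly independent observations. The dependent case is treated in an appendix, by a singular value decomposition followed by a block analysis of the dual matrices. General analyses of CG on semidefinite systems are also available (Hayami 2018, Park and Xu 2025), and these too proceed by reduction to a definite system on a subspace.

Our purpose is to show that the error need not be transferred to any other space. We expand it in primal eigenvectors and apply the observation matrix to each of them. This one operation shows which eigenvalues can affect the error and identifies them as dual eigenvalues, with no full-rank assumption.

Several ingredients are classical. It is well known that CG depends only on the eigenvalues represented in the initial error (see van der Sluis and van der Vorst 1986). Asking whether an observation matrix annihilates an eigenvector is the observability test of control theory (Hautus 1969). Mapping eigenvectors from one space to the other is the usual way of comparing the spectra of $XY$ and $YX$. Our contribution is to combine these into a shorter proof of a known result.

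The paper is organized as follows. Section 2 sets up the problem, verifies that the two methods agree, and proves the bounds. Section 3 concludes.

## 2 Conjugate Gradients in Primal and Dual Spaces

### 2.1 Problem Formulation

Let $B\in\mathbb R^{n\times n}$ and $R\in\mathbb R^{m\times m}$ be symmetric positive definite, let $H\in\mathbb R^{m\times n}$, and write $\|x\|_M^2=x^TMx$. Given a state $x_0$, a background $x_b$ and a misfit $d$, consider

$$\min_{\delta x_0}\ \tfrac12\|x_0-x_b+\delta x_0\|_{B^{-1}}^2+\tfrac12\|H\delta x_0-d\|_{R^{-1}}^2 .$$

Define

$$A=B^{-1}+H^TR^{-1}H,\qquad \widehat A=I_m+R^{-1}HBH^T,\qquad \widehat r_0=R^{-1}\big(d-H(x_b-x_0)\big).$$

The minimizer is $x_b-x_0+\delta v_*$, where

$$A\,\delta v_*=H^T\widehat r_0. \tag{2.1}$$

We exclude the trivial case $H=0$, in which $\delta v_*=0$.

The primal preconditioner is a symmetric positive definite $P\in\mathbb R^{n\times n}$. The dual preconditioner is any $G\in\mathbb R^{m\times m}$ which is compatible with it, meaning that

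$$PH^T=BH^TG. \tag{2.2}$$

Examples are the pair $P=B$, $G=I_m$, and the quasi-Newton pairs of Gratton et al. (2013). We do not assume that $G$ is symmetric or invertible. Arithmetic is exact throughout.

### 2.2 Solving the linear system

PCG starts from $\delta v_0=0$ and $r_0=H^T\widehat r_0$, and RPCG from $\lambda_0=0$ and $\widehat r_0$. Iteration $i=0,1,\dots$ of each method is shown below. In each column $\beta_{i-1}=\sigma_i/\sigma_{i-1}$, and terms with index $-1$ are omitted.

| PCG | RPCG |
|---|---|
| $z_i=Pr_i$ | $\widehat z_i=G\widehat r_i,\quad w_i=G^THBH^T\widehat r_i$ |
| $\sigma_i=r_i^Tz_i$ | $\sigma_i=\widehat r_i^{\,T}w_i$ |
| $p_i=z_i+\beta_{i-1}p_{i-1}$ | $\widehat p_i=\widehat z_i+\beta_{i-1}\widehat p_{i-1},\quad t_i=w_i+\beta_{i-1}t_{i-1}$ |
| $q_i=Ap_i$ | $\widehat q_i=\widehat p_i+R^{-1}t_i$ |
| $\alpha_i=\sigma_i/(q_i^Tp_i)$ | $\alpha_i=\sigma_i/(\widehat q_i^{\,T}t_i)$ |
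| $\delta v_{i+1}=\delta v_i+\alpha_ip_i$ | $\lambda_{i+1}=\lambda_i+\alpha_i\widehat p_i$ |
| $r_{i+1}=r_i-\alpha_iq_i$ | $\widehat r_{i+1}=\widehat r_i-\alpha_i\widehat q_i$ |

Each method stops as soon as $\sigma_i\le\eta\sigma_0$, for a given $\eta\in[0,1)$. The right column is Algorithm 2.4 of Gratton et al. (2013), without a vector stored only to build the next preconditioner. Its approximation to $\delta v_*$ is $BH^T\lambda_i$.

The equivalence of the two methods is due to Gratton and Tshimanga (2009). We include its verification so that the argument is self-contained.

**Lemma 2.1** *Under the assumptions of Section 2.1, the two methods compute the same scalars and stop together, and $\delta v_i=BH^T\lambda_i$ and $r_i=H^T\widehat r_i$ at every iteration.*

**Proof.** Both relations hold for $i=0$, and we proceed by induction, reading down the table. From $r_i=H^T\widehat r_i$, relation (2.2) and its transpose $HP=G^THB$, we get

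$$z_i=BH^T\widehat z_i,\qquad Hz_i=w_i .$$

The two values of $\sigma_i$ therefore agree, and so do the stopping tests and the values of $\beta_{i-1}$. The third row then gives, inductively,

$$p_i=BH^T\widehat p_i,\qquad Hp_i=t_i .$$

Hence $q_i=B^{-1}p_i+H^TR^{-1}Hp_i=H^T\widehat q_i$ and $q_i^Tp_i=\widehat q_i^{\,T}t_i$. The two values of $\alpha_i$ thus agree, and the last two rows give the relations for $i+1$. □

### 2.3 Convergence Properties

Let $\Pi_k$ be the set of real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. For $0<a\le b$, put

$$\rho(a,b)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\in[0,1),$$

which increases with $b/a$. We use the three textbook facts behind the classical PCG bound (Saad 2003, Sections 6.11 and 9.2). They hold for all symmetric positive definite $A$ and $P$, and involve neither $H$ nor $G$.

1. The matrix $PA$ is self-adjoint and positive definite for the inner product $x^TAy$. It therefore has an $A$-orthonormal basis of eigenvectors $u_1,\dots,u_n$, with eigenvalues $0<\mu_1\le\dots\le\mu_n$.

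2. The PCG iterates started from zero satisfy
$$\|\delta v_k-\delta v_*\|_A=\min_{\varphi\in\Pi_k}\|\varphi(PA)\,\delta v_*\|_A. \tag{2.3}$$

3. Some $\varphi\in\Pi_k$ satisfies $|\varphi|\le2\rho(a,b)^k$ on $[a,b]$. For $a<b$, divide the Chebyshev polynomial $T_k\big(\frac{a+b-2t}{b-a}\big)$ by its value at $t=0$, which is $(\rho^k+\rho^{-k})/2$. For $a=b$, take $(1-t/a)^k$, with the convention $0^0=1$.

We call the elements of

$$\Sigma=\{\mu_j:\ Hu_j\neq0\}$$

the *observed eigenvalues*. This set is nonempty because $H\ne0$, and we write $\nu_-=\min\Sigma$ and $\nu_+=\max\Sigma$.

**Theorem 2.2** *Let $B$, $R$ and $P$ be symmetric positive definite, let $H\neq0$, and let $G$ satisfy (2.2).*

*(i) In exact arithmetic, the common iterates $\delta v_k=BH^T\lambda_k$ of PCG and RPCG started from zero satisfy*

$$\|\delta v_k-\delta v_*\|_A\le2\left(\frac{\sqrt{\nu_+}-\sqrt{\nu_-}}{\sqrt{\nu_+}+\sqrt{\nu_-}}\right)^{k}\|\delta v_*\|_A\le2\left(\frac{\sqrt{\mu_n}-\sqrt{\mu_1}}{\sqrt{\mu_n}+\sqrt{\mu_1}}\right)^{k}\|\delta v_*\|_A. \tag{2.4}$$

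*(ii) The spectrum of $G\widehat A$ contains $\Sigma$, and equals $\Sigma$ if $HBH^T$ is nonsingular.*

*(iii) If $HBH^T$ is singular, then $r=\operatorname{rank}H<m$, and there exist an $r\times n$ matrix $\check H$ of rank $r$, a symmetric positive definite $r\times r$ matrix $\check R$, and an $r\times r$ matrix $\check G$ such that*

$$A=B^{-1}+\check H^T\check R^{-1}\check H,\qquad P\check H^T=B\check H^T\check G, \tag{2.5}$$

*and such that $\check G(I_r+\check R^{-1}\check HB\check H^T)$ has spectrum $\Sigma$. In particular, this last matrix has full rank.*

**Proof.** (i) By (2.1), the coefficient of $u_j$ in $\delta v_*$ is

$$c_j=u_j^TA\,\delta v_*=(Hu_j)^T\widehat r_0,$$

which vanishes when $Hu_j=0$. So (2.3) gives, for every $\varphi\in\Pi_k$,

$$\|\delta v_k-\delta v_*\|_A^2\le\sum_{j:\,Hu_j\ne0}\varphi(\mu_j)^2c_j^2\le\max_{\mu\in\Sigma}\varphi(\mu)^2\,\|\delta v_*\|_A^2 .$$

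Fact 3 on $[\nu_-,\nu_+]$ yields the first inequality. The second holds because $\mu_1\le\nu_-\le\nu_+\le\mu_n$.

(ii) By (2.2) and the definitions of $A$ and $\widehat A$, we have $APH^T=ABH^TG=H^T\widehat AG$. Transposing and multiplying by $u_j$ gives

$$(\widehat AG)^T\,Hu_j=\mu_j\,Hu_j. \tag{2.6}$$

Thus every nonzero $Hu_j$ is an eigenvector of $(\widehat AG)^T$ with eigenvalue $\mu_j$. If $HBH^T$ is nonsingular, then $H$ has rank $m$, so these eigenvectors span $\mathbb R^m$ and there is no other eigenvalue. Finally, $(\widehat AG)^T$, $\widehat AG$ and $G\widehat A$ have the same characteristic polynomial.

(iii) Since $B$ is positive definite, $HBH^T$ has rank $r$, so $r<m$. Let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of the range of $H$, and set

$$\check H=U^TH,\qquad \check R^{-1}=U^TR^{-1}U,\qquad \check G=U^TGU .$$

Then $\check R$ is symmetric positive definite and $H=U\check H$. The latter gives the first identity of (2.5), and the second follows from $P\check H^T=PH^TU=BH^TGU=B\check H^T\check G$. It also shows that $\check H$ has the same kernel and rank as $H$. Replacing $(H,R,G)$ by $(\check H,\check R,\check G)$ therefore changes neither $A$ nor $\Sigma$. As $\check HB\check H^T$ is nonsingular, (ii) applied to the new triple completes the proof. □

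Theorem 2.2 contains both lemmas of Gratton et al. (2013). When $HBH^T$ is nonsingular, (ii) identifies $\nu_-$ and $\nu_+$ with the extreme eigenvalues $\nu_1$ and $\nu_m$ of $G\widehat A$, and (2.4) gives their Lemma 2.3. When it is singular, (iii) identifies them with the extreme eigenvalues $\nu_1$ and $\nu_r$ of the reduced matrix, and (2.4) gives their Lemma 2.4 (where $P$ is written $F$). Those lemmas bound the error of $\delta v_{k+1}$ with exponent $k$, which follows from (2.4) since $\rho<1$. Parts (ii) and (iii) also give the further conclusion of their appendix, that every eigenvalue of the reduced matrix is an eigenvalue of $G\widehat A$.

The identity $ABH^T=H^T\widehat A$ and the reduced matrices in (iii) are taken from their proof. The saving comes from the direction in which eigenvectors are mapped. They use $(PA)BH^T=BH^T(G\widehat A)$, which leads from the dual space to the primal one. It compares the spectra when $BH^T$ is injective, and the error is estimated by a separate calculation. Relation (2.6) goes the other way. It fails to produce an eigenvector only when $Hu_j=0$, and then $u_j$ does not occur in the error. We therefore need no dual minimization problem, no symmetrization by $(HBH^T)^{-1}$, no conversion between norms and no block analysis. Nor do we have to restrict the iteration to a subspace or a quotient space. The reduction in (iii) serves only to describe $\Sigma$ in the original terms.

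A variant of an example of Gratton et al. (2013) shows that both the primal and the dual spectrum can be larger than $\Sigma$. Take

$$B=R=I_2,\qquad H=\operatorname{diag}(1,0),\qquad P=\operatorname{diag}(\tfrac12,\xi),\qquad G=\operatorname{diag}(\tfrac12,\zeta),$$

with $\xi>0$ and $\zeta$ any real number. Then (2.2) holds, $PA=\operatorname{diag}(1,\xi)$ and $G\widehat A=\operatorname{diag}(1,\zeta)$. The first matrix can be arbitrarily ill-conditioned, and the second can be singular or indefinite. Yet $\Sigma=\{1\}$, and (2.4) correctly predicts convergence in at most one iteration.

## 3 Conclusions

We have reproved the convergence bounds of Gratton, Gürol and Toint for RPCG and PCG, in exact arithmetic, from a zero starting vector, and for a symmetric positive definite $P$ with $PH^T=BH^TG$. Beyond textbook CG theory and the equivalence of the two methods, the proof uses two properties of the vector $Hu_j$. Its product with $\widehat r_0$ is the coefficient of $u_j$ in the solution, and when nonzero it is an eigenvector of $(\widehat AG)^T$. Neither property depends on the rank of $H$, so one error estimate covers both the nonsingular and the singular case.

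## References

I. Daužickaitė, M. A. Freitag, S. Gürol, A. S. Lawless, A. Ramage, J. A. Scott, and J. M. Tabeart. An introduction to solving the least-squares problem in variational data assimilation. arXiv:2506.09211, 2025.

S. Gratton and J. Tshimanga. An observation-space formulation of variational assimilation using a restricted preconditioned conjugate-gradient algorithm. *Quarterly Journal of the Royal Meteorological Society*, **135**, 1573–1585, 2009.

S. Gratton, S. Gürol, and Ph. L. Toint. Preconditioning and globalizing conjugate gradients in dual space for quadratically penalized nonlinear-least squares problems. *Computational Optimization and Applications*, **54**, 1–25, 2013. Lemmas and algorithms are numbered here as in CERFACS Technical Report TR/PA/12/136.

M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, **31**, 443–448, 1969.

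K. Hayami. Convergence of the conjugate gradient method on singular systems. arXiv:1809.00793, 2018.

J. Park and J. Xu. Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems. arXiv:2509.07179, 2025.

Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, Philadelphia, USA, second edn, 2003.

A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numerische Mathematik*, **48**, 543–560, 1986.
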